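# What Is Left After BEMA? Optimal Stabilization of Minibatch Training in Gaussian Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Block and Zhang treat the stabilization of a training run as statistical estimation, and show that a bias-corrected average (BEMA) is the optimal unbiased estimator in a diffusion model of SGD. We solve their estimation problem without the diffusion approximation. Our setting is one-pass least squares with Gaussian features of known covariance, Gaussian label noise, a Gaussian prior spread over many directions, and $O(d)$ samples in dimension $d\to\infty$. For every optimizer and batch size $B$, we prove a lower bound on the error of every stabilizer that depends on the optimizer only through its loss curve. An explicit estimator attains the bound when $B=o(d)$ and the expected loss stays bounded. In effect, one example in each batch is valued at the final loss, and the other $B-1$ at the loss when the batch was used. For isotropic SGD, the gain over every linear stabilizer, including BEMA, can be arbitrarily large, and part of it needs only one extra vector of memory. In that setting, the best stabilizer can fully replace learning rate decay on long runs if and only if $B=1$.

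## 1 Introduction

When data are scarce, models are often trained with small batches, and the noisy iterates are averaged afterwards. Block and Zhang [1] call such post-processing a *stabilizer* and propose to judge it as an estimator of the minimizer. They model SGD on a quadratic by an Ornstein–Uhlenbeck (OU) process with known Hessian. The maximum likelihood estimator is then an average plus a bias correction, which they turn into the algorithm BEMA. Because it meets the Cramér–Rao bound exactly, no unbiased estimator improves on it in that model.

The OU model omits two features of minibatch noise. Its size depends on the current loss, and it is made of the training data, so it carries information of its own. A stabilizer could try to decode this noise, but it only sees the sum over each batch. We therefore ask:

> *How much of the data can a stabilizer recover from a minibatch trajectory, and how far beyond BEMA does that take it?*

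We give an asymptotically exact answer for high-dimensional Gaussian least squares, under the assumptions of Section 2. Suppose that an optimizer takes $k$ steps with batch size $B$, and that its population loss at step $t$ is $\ell_t$. We express errors through an *effective sample size* $N$, where larger is better. When the loss curve concentrates, the best reweighting of BEMA and the best stabilizer of any kind achieve, respectively,

$$N_{\rm lin}=\sum_{t<k}\frac{B}{\ell_t}\qquad\text{and}\qquad N^\star=\sum_{t<k}\left(\frac{B-1}{\ell_t}+\frac1{\ell_{\rm out}}\right),$$

where $\ell_{\rm out}$ is the loss of the optimal output itself. Thus **hindsight is worth exactly one example per batch**. The lower bound behind $N^\star$ holds for every optimizer, including Adam, and for stabilizers with unlimited memory and computation. The matching upper bound needs $B=o(d)$ and bounded expected loss.

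Section 3 gives these results and uses them to find the best error when the optimizer and stabilizer are designed together, a question raised in [1]. For isotropic SGD, Section 4 gives a streaming improvement on BEMA, and Section 5 compares stabilization with learning rate decay. Related work is in Section 6, and all proofs are in Appendix A.

## 2 Mathematical Preliminaries

An example is a pair $(x,y)$ with $x\sim\mathcal N(0,\mathbf A)$ and $y=\langle x,\mu^\star\rangle+\sigma\varepsilon$, where $\varepsilon$ is an independent standard Gaussian. The population squared loss of $\theta\in\mathbb R^d$ is $\sigma^2+\|\theta-\mu^\star\|_{\mathbf A}^2$. At each step $t=0,\dots,k-1$, a fresh batch produces the gradient

$$g_t=\frac1B\sum_{i=1}^B x_{t,i}\big(\langle x_{t,i},\theta_t\rangle-y_{t,i}\big).$$

The point $\theta_0$ is fixed. An *optimizer* is any measurable rule that chooses $\theta_t$ from $g_0,\dots,g_{t-1}$ and an independent random seed. Its *loss curve* is

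$$\ell_t=\sigma^2+\|\theta_t-\mu^\star\|_{\mathbf A}^2 .$$

A *stabilizer* $\hat\mu$ is any measurable function of the seed, the iterates and the gradients. For SGD, $\theta_{t+1}=\theta_t-\eta_tg_t$ with known $\eta_t>0$, so the gradients can be read off the trajectory.

We take $\mu^\star\sim\mathcal N(\theta_0,\boldsymbol\Gamma)$, and all probabilities include this draw. The matrices $\mathbf A,\boldsymbol\Gamma\succ0$ and the number $\sigma$ are known. Error is measured by $\|\hat\mu-\mu^\star\|_{\mathbf H}^2$ for a deterministic matrix $\mathbf H$.

**Assumption 1.** The constants $\sigma>0$ and $K\ge1$ are fixed, and $d\to\infty$. Everything else may depend on $d$, subject to

$$n:=Bk\le Kd,\qquad \mathbf A^{1/2}\boldsymbol\Gamma\mathbf A^{1/2}\preceq (K/d)\,\mathbf I,\qquad 0\preceq\mathbf H\preceq K\mathbf A .$$

This assumption is in force throughout. It covers $\boldsymbol\Gamma=R^2\mathbf I/d$ with any $\mathbf A$ of bounded norm. The choice $\mathbf H=\mathbf A$ gives the excess loss. When $\mathbf A\succeq\mathbf I/K$, the choice $\mathbf H=\mathbf I$ gives the squared error used in [1].

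The error associated with an effective sample size $N$ is

$$\Psi_{\mathbf H}(N)=\operatorname{Tr}\big[\mathbf H(\boldsymbol\Gamma^{-1}+N\mathbf A)^{-1}\big],\qquad \Psi:=\Psi_{\mathbf A}.$$

For orientation, freeze the gradient covariance at its value $\sigma^2\mathbf A/B$ at the minimum. The OU bound of [1] then equals $\Psi_{\mathbf I}(n/\sigma^2)$ with $\boldsymbol\Gamma^{-1}=0$, whatever the batch size and learning rate.

**Notation.** We write $\|v\|_{\mathbf H}^2=v^\top\mathbf Hv$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability as $d\to\infty$. Our statements hold along arbitrary sequences of optimizers, stabilizers and horizons satisfying their hypotheses, and are therefore uniform in these choices. The letter $C$ denotes constants that depend only on the fixed parameters.

## 3 Optimal Stabilization in Minibatch Least Squares

We begin with the lower bound. For $\Lambda\ge0$, let $F_k(\Lambda)$ be the unique positive solution of

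$$e=\Psi\Big(\Lambda+\frac{k}{\sigma^2+e}\Big)\tag{1}$$

(see Lemma 1). Given the loss curve, which may be random, define

$$\Lambda^\star=\sum_{t<k}\frac{B-1}{\ell_t},\qquad e^\star=F_k(\Lambda^\star),\qquad N^\star=\Lambda^\star+\frac{k}{\sigma^2+e^\star}.$$

In particular, $e^\star=\Psi(N^\star)$.

**Theorem 1.** *For every batch size, optimizer and stabilizer,*

$$\|\hat\mu-\mu^\star\|_{\mathbf H}^2\ \ge\ \Psi_{\mathbf H}(N^\star)-o_P(1).$$

*This remains true if the optimizer and stabilizer also see the training loss of each batch.*

The proof rests on an exact factorization. The likelihood of one batch gradient and its loss is that of a *single* regression example, multiplied by $(\sigma^2+\|\mu^\star-\theta_t\|^2_{\mathbf A})^{-(B-1)/2}$. After one more scalar is revealed at each step, the posterior is exactly Gaussian, however the iterates were chosen.

We next place BEMA relative to this bound. Define the Newton points $\nu_t=\theta_t-\mathbf A^{-1}g_t$. For SGD with constant learning rate $\eta$,

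$$\frac1k\sum_{t<k}\nu_t=\frac1k\sum_{t<k}\theta_t+\frac{\mathbf A^{-1}}{\eta k}(\theta_k-\theta_0),$$

which is the discrete form of the maximum likelihood estimator in [1]. Call a stabilizer *linear* if it equals $\theta_0+\sum_t\mathbf W_t(\nu_t-\theta_0)$ for deterministic matrices $\mathbf W_t$.

SGD satisfies $\theta_{t+1}=(\mathbf I-\eta_t\mathbf A)\theta_t+\eta_t\mathbf A\nu_t$. Hence, for any deterministic schedule, the linear class contains the last iterate and the EMA, BEMA, OUEMA and DEMA rules studied in [1], with any preset hyperparameters. It also allows shrinkage towards $\theta_0$, so our gains over this class do not come from the prior.

**Proposition 1.** *Suppose that each $\mathbb E\ell_t$ is finite, and let $N_{\rm lin}=\sum_{t<k}B/\mathbb E\ell_t$. Every linear stabilizer has $\mathbb E\|\hat\mu-\mu^\star\|^2_{\mathbf A}\ge\Psi(N_{\rm lin})$. The weights $\mathbf W_t=(B/\mathbb E\ell_t)(\boldsymbol\Gamma^{-1}+N_{\rm lin}\mathbf A)^{-1}\mathbf A$ attain this bound up to $O(1/d)$.*

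**Corollary 1.** *Suppose also that $\frac1k\sum_t\mathbb E|1/\ell_t-1/\mathbb E\ell_t|\to0$, and let $\bar\ell$ be the harmonic mean of the $\mathbb E\ell_t$. Then every stabilizer satisfies*

$$\|\hat\mu-\mu^\star\|_{\mathbf A}^2\ge\Big(1+\frac{\bar\ell-\sigma^2}{B\sigma^2}\Big)^{-1}\Psi(N_{\rm lin})-o_P(1).$$

Reweighted BEMA is therefore nearly optimal once $B\gg(\bar\ell-\sigma^2)/\sigma^2$. To reach Theorem 1 at smaller batch sizes, we use a nonlinear estimator. Put $\delta=\sqrt{B/d}$ and

$$\hat\ell_t=\frac Bd\|g_t\|_{\mathbf A^{-1}}^2,\qquad \psi(s)=\frac{B-1}{B}\left(\frac{B-2}{s+\delta}+\frac{2\delta}{(s+\delta)^2}\right).$$

Here $\hat\ell_t$ estimates the batch loss, and $\psi(\hat\ell_t)$ estimates $(B-1)/\ell_t$. Define the *Gauss–Newton average*

$$\hat\mu^{\sf GNA}=\arg\min_\mu\left\{\|\mu-\theta_0\|^2_{\boldsymbol\Gamma^{-1}}+\sum_{t<k}\psi(\hat\ell_t)\|\mu-\theta_t\|_{\mathbf A}^2+\frac B{\sigma^2}\sum_{t<k}\frac{\big(\hat\ell_t+\langle g_t,\mu-\theta_t\rangle\big)^2}{\hat\ell_t}\right\}.\tag{2}$$

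The middle term pulls $\mu$ towards a weighted average of the iterates. The last term is a rank-one model of each batch loss, and it plays the role of the bias correction. Computing (2) requires one linear solve and no knowledge of the loss curve.

**Theorem 2.** *If $B=o(d)$ and $\max_{t<k}\mathbb E\ell_t=O(1)$, then*

$$\|\hat\mu^{\sf GNA}-\mu^\star\|_{\mathbf H}^2=\Psi_{\mathbf H}(N^\star)+o_P(1).$$

For $B=1$, the optimizer drops out of the formula and we recover the error of Bayesian ridge regression on the raw data. For $B\ge2$, an optimizer that lowers the loss sooner leaves a more informative trajectory. The next result finds the limit of this effect. Define recursively

$$E_t=F_t\Big(\sum_{s<t}\frac{B-1}{\sigma^2+E_s}\Big),\qquad t=0,\dots,k.$$

**Theorem 3.** *Every optimizer and stabilizer satisfy $\|\hat\mu-\mu^\star\|_{\mathbf A}^2\ge E_k-o_P(1)$. If $B=o(d)$, the following pair has error $E_k+o_P(1)$. At step $t$, compute (2) from the first $t$ gradients, and let $\theta_t$ be its $\mathbf A$-norm projection onto $\{\theta:\|\theta-\theta_0\|_{\mathbf A}^2\le2K\}$. At the end, return (2).*

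## 4 Practical Considerations: A Streaming Stabilizer

The estimator (2) stores all gradients or a $d\times d$ matrix, whereas [1] emphasizes memory efficiency. We show that a strict gain survives with one extra vector.

In this section and the next, we consider **isotropic SGD**. This means that $\mathbf A=\mathbf I$ and $\boldsymbol\Gamma=R^2\mathbf I/d$, that $B$ and $R$ are fixed, and that $n/d\to\alpha>0$. The learning rate is $\eta_t=\gamma(Bt/d)B/d$ for a fixed positive Lipschitz function $\gamma$. The limiting loss curve is $\ell(u)=\sigma^2+q(u)$, where

$$q'=-2\gamma q+\gamma^2(\sigma^2+q),\qquad q(0)=R^2.\tag{3}$$

Write $I(\alpha)=\int_0^\alpha du/\ell(u)$, and define three functions of $\alpha$ by

$$\begin{aligned}
1/e_{\rm lin}&=R^{-2}+\tfrac{B-1}{B}I(\alpha)+\tfrac1B\int_0^\alpha\frac{du}{\sigma^2+q(u)},\\
1/e_{\rm str}&=R^{-2}+\tfrac{B-1}{B}I(\alpha)+\tfrac1B\int_0^\alpha\frac{du}{\sigma^2+e_{\rm str}(u)},\\
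1/e_{\rm opt}&=R^{-2}+\tfrac{B-1}{B}I(\alpha)+\tfrac1B\,\frac{\alpha}{\sigma^2+e_{\rm opt}(\alpha)}.
\end{aligned}\tag{4}$$

They differ only in how one example per batch is valued: at the optimizer's current loss, at the stabilizer's current loss, or at the final loss.

The streaming stabilizer starts at $m_0=\theta_0$. With $e=e_{\rm str}(Bt/d)$ and $\ell=\ell(Bt/d)$, it updates

$$m_{t+1}=m_t+\frac ed\left[\frac{B-1}{\ell}(\theta_t-m_t)-\frac{B}{\sigma^2+e}\Big(1+\frac{\langle g_t,m_t-\theta_t\rangle}{\hat\ell_t}\Big)g_t\right].\tag{5}$$

This is an EMA step plus a data-dependent multiple of the latest optimizer step.

**Theorem 4.** *For isotropic SGD, the following hold.*

1. *The least mean squared error of a linear stabilizer tends to $e_{\rm lin}(\alpha)$. In probability, $\|m_k-\mu^\star\|^2\to e_{\rm str}(\alpha)$ and $e^\star\to e_{\rm opt}(\alpha)$.*
2. *We have $e_{\rm opt}<e_{\rm str}\le e_{\rm lin}\le q$. If $\gamma$ is constant, all three inequalities are strict.*
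3. *We have $e_{\rm lin}\ge R^2\exp(-\alpha)$, while $e_{\rm opt}\le\sigma^2B/(\alpha-B)$ whenever $\alpha>B$.*

By part 3, for any fixed $B$ and $\alpha>B$, the ratio $e_{\rm lin}/e_{\rm opt}$ is unbounded as $\sigma\downarrow0$.

## 5 Stabilization and Learning Rate Decay

The experiments in [1] suggest that a constant learning rate followed by stabilization may make decay unnecessary. For isotropic SGD, we can test this suggestion against all stabilizers at once.

**Corollary 2.** *Fix $B,R,\sigma$, and let $\alpha\to\infty$ in (3) and (4). The best constant learning rate, followed by the best stabilizer, gives*

$$\sup_{\gamma>0}\frac{\sigma^2}{e_{\rm opt}}=\alpha-\frac{B-1}{B}\,(1+o(1))\sqrt{\alpha\log(1+R^2/\sigma^2)}+O(1).$$

*The decaying schedule $\gamma=q/(\sigma^2+q)$, with no stabilizer, gives $\sigma^2/q=\alpha-\log\alpha+O(1)$.*

Both methods have leading error $\sigma^2d/n$. For $B\ge2$, however, a constant rate wastes order $\sqrt{nd}$ samples that no stabilizer can recover, while decay wastes order $d\log(n/d)$. For $B=1$, the best stabilizer wastes only $O(d)$ samples and beats decay.

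## 6 Related Work

**Averaging and stabilization.** Iterate averaging is asymptotically efficient in fixed dimension [2], and particular averaging rules have sharp analyses for least squares [3, 4, 5]. The estimation problem we study is from [1]. Au and Block [6] design an optimizer for a given average in the OU model. Shen and Li [7] find exact minimax values for adaptively chosen convex averages under additive noise, and they leave random sample Hessians and larger output classes open. Our results treat both, in an average-case Gaussian setting. Scieur, d'Aspremont and Bach [8] give upper bounds for nonlinear extrapolation of noisy iterates.

**Information in minibatches.** Abbe et al. [9] show that batch size and precision determine when minibatch SGD can simulate learning from samples. Manoel et al. [10] compute Bayes errors for a streaming scheme that sees each raw batch. In our setting, the stabilizer can remember everything but sees only aggregated gradients. Our case $B=1$ is the known risk of Bayesian ridge regression (see, for example, [11]). To our knowledge, the formula for $B\ge2$ is new.

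**Techniques.** The auxiliary scalar in our proof comes from writing a Student density as a Gaussian scale mixture [12]. Lemma 3 is a form of the Marchenko–Pastur theorem, with the usual leave-one-out proof [13, 14]. The rank-one loss model in (2) is the one behind the Gauss–Newton step size of Orvieto and Xiao [15]. The update (5) follows the idea of Bayesian online learning [16], and its analysis uses the ODE method for high-dimensional SGD [17, 18].

## 7 Discussion

In our model, the loss curve and the batch size determine how much a trajectory reveals about the minimizer. Reweighted BEMA is close to this limit for large batches and concentrated loss curves. It can be far from the limit when both the batch size and the label noise are small.

The results use Gaussian features, a Gaussian prior, squared loss and a single pass over the data. As in the theory of [1], the optimal estimator uses the Hessian, although our lower bounds also apply to estimators that do not know it. We have analyzed (5) only for isotropic SGD, and we have not shown that it is optimal among streaming stabilizers. We also have not tested it on language models.

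## Appendix A. Proofs

We change variables by $\theta\mapsto\mathbf A^{1/2}(\theta-\theta_0)$, $x\mapsto\mathbf A^{-1/2}x$ and $g\mapsto\mathbf A^{-1/2}g$. This preserves the definitions of Sections 2 and 3, with $\boldsymbol\Gamma$ replaced by $\mathbf A^{1/2}\boldsymbol\Gamma\mathbf A^{1/2}$ and $\mathbf H$ by $\mathbf A^{-1/2}\mathbf H\mathbf A^{-1/2}$. We may therefore assume

$$\mathbf A=\mathbf I,\qquad\theta_0=0,\qquad\boldsymbol\Gamma\preceq(K/d)\mathbf I,\qquad\mathbf H\preceq K\mathbf I .$$

In particular, $0<\Psi\le K$ and $|\Psi_{\mathbf H}'|\le K^3/d$.

### A.1 Technical Preliminaries

We first check that the fixed point is stable.

**Lemma 1.** *Equation (1) has a unique positive solution, and it is at most $K$. For $e\in[0,K]$,*

$$|e-F_k(\Lambda)|\le C\,\big|e-\Psi\big(\Lambda+k/(\sigma^2+e)\big)\big|.$$

*The function $F_k$ is nonincreasing and $(C/d)$-Lipschitz. The function $N_k(\Lambda):=\Lambda+k/(\sigma^2+F_k(\Lambda))$ is $C$-Lipschitz.*

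*Proof.* Let $p_1,\dots,p_d$ be the eigenvalues of $\boldsymbol\Gamma^{-1}$, and set

$$h(e)=\frac{e-\Psi(\Lambda+k/(\sigma^2+e))}{\sigma^2+e}=\frac e{\sigma^2+e}-\sum_i\frac1{(\sigma^2+e)(p_i+\Lambda)+k}.$$

Then $h'(e)\ge\sigma^2/(\sigma^2+e)^2$ and $h(0)<0\le h(K)$. This gives existence, uniqueness and the inequality. Since $h$ increases with $\Lambda$, its root decreases. Applying the inequality to $e=F_k(\Lambda')$ and using $|\Psi'|\le C/d$ gives the Lipschitz bound on $F_k$. The bound on $N_k$ follows because $k\le Kd$. ∎

The next lemma is the factorization on which the argument rests.

**Lemma 2.** *Fix $\theta$ and $\mu^\star$, and put $v=\mu^\star-\theta$ and $\ell=\sigma^2+\|v\|^2$. For one batch, let*

$$r_i=y_i-\langle x_i,\theta\rangle,\qquad\rho=\Big(\sum_ir_i^2\Big)^{1/2},\qquad z=\frac1\rho\sum_ir_ix_i .$$

*The batch gradient is $-\rho z/B$, and the batch loss is $\rho^2/B$. Moreover,*

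$$\rho^2\sim\ell\chi_B^2,\qquad z\mid\rho\sim\mathcal N\big(\rho v/\ell,\ \mathbf I-vv^\top/\ell\big).\tag{6}$$

*Up to a constant independent of $v$, the density of $(z,\rho)$ on $\mathbb R^d\times(0,\infty)$ is*

$$\rho^{B-1}\,\ell^{-(B-1)/2}\exp\Big(-\frac{\|z\|^2}2-\frac{(\rho-\langle z,v\rangle)^2}{2\sigma^2}\Big).\tag{7}$$

*Proof.* The $r_i$ are independent $\mathcal N(0,\ell)$ variables. Given them, the $x_i$ are independent with laws $\mathcal N(r_iv/\ell,\mathbf I-vv^\top/\ell)$. The coefficients $r_i/\rho$ form a unit vector, which gives (6).

The density of $\rho$ is a constant multiple of $\rho^{B-1}\ell^{-(B-1)/2}$ times the $\mathcal N(0,\ell)$ density at $\rho$. By (6), that Gaussian density times the conditional density of $z$ is the joint density of $(x_1,r_1)$ at $(z,\rho)$. Factoring this joint density in the other order, with $x_1\sim\mathcal N(0,\mathbf I)$ and $r_1\mid x_1\sim\mathcal N(\langle x_1,v\rangle,\sigma^2)$, gives (7). ∎

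We also need a random matrix estimate.

**Lemma 3.** *Let $\zeta_0,\dots,\zeta_{k-1}$ be independent $\mathcal N(0,\mathbf I)$ vectors, and let*

$$\mathbf G(\Lambda)=\Big(\boldsymbol\Gamma^{-1}+\Lambda\mathbf I+\sigma^{-2}\sum_t\zeta_t\zeta_t^\top\Big)^{-1}.$$

*For each fixed $M$,*

$$\sup_{0\le\Lambda\le Md}\big|\operatorname{Tr}\mathbf H\mathbf G(\Lambda)-\Psi_{\mathbf H}(N_k(\Lambda))\big|=o_P(1).$$

*Proof.* Both terms are $(C/d)$-Lipschitz in $\Lambda$. By a finite net, it suffices to treat one deterministic $\Lambda$.

Let $\mathbf G_t$ be $\mathbf G$ with the $t$-th summand omitted. Both matrices have norm at most $K/d$. Their difference is positive semidefinite of rank one, so its trace is at most $K/d$. The Efron–Stein inequality shows that $\operatorname{Tr}\mathbf{HG}$ and $\operatorname{Tr}\mathbf G$ have variance $O(1/d)$.

Put $\bar e=\mathbb E\operatorname{Tr}\mathbf G\in[0,K]$. Given $\mathbf G_t$, the variable $\zeta_t^\top\mathbf G_t\zeta_t$ has mean $\operatorname{Tr}\mathbf G_t$ and variance at most $2K^2/d$. Hence $\zeta_t^\top\mathbf G_t\zeta_t-\bar e$ is $O(d^{-1/2})$ in $L^2$.

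Let $\mathbf Q=(\boldsymbol\Gamma^{-1}+(\Lambda+k/(\sigma^2+\bar e))\mathbf I)^{-1}$. The identity $\mathbf G-\mathbf Q=\mathbf G(\mathbf Q^{-1}-\mathbf G^{-1})\mathbf Q$ and the Sherman–Morrison formula give

$$\mathbb E\operatorname{Tr}\mathbf H(\mathbf G-\mathbf Q)=\sum_{t<k}\mathbb E\left[\frac{\operatorname{Tr}\mathbf{QHG}}{\sigma^2+\bar e}-\frac{\zeta_t^\top\mathbf{QHG}_t\zeta_t}{\sigma^2+\zeta_t^\top\mathbf G_t\zeta_t}\right].$$

The second numerator is $O(1/d)$ in $L^2$, so replacing its denominator by $\sigma^2+\bar e$ costs $O(d^{-3/2})$. Its expectation is $\mathbb E\operatorname{Tr}\mathbf{QHG}_t=\mathbb E\operatorname{Tr}\mathbf{QHG}+O(d^{-2})$. The whole sum is therefore $O(d^{-1/2})$.

Taking $\mathbf H=\mathbf I$ and applying Lemma 1 gives $\bar e=F_k(\Lambda)+O(d^{-1/2})$. For general $\mathbf H$, it follows that $\operatorname{Tr}\mathbf{HQ}=\Psi_{\mathbf H}(N_k(\Lambda))+O(d^{-1/2})$. Together with the variance bound, this proves the claim. ∎

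### A.2 The Lower Bound

Let $v_t,z_t,\rho_t$ be the quantities of Lemma 2 at step $t$. Draw independent $\chi^2_{B-1}$ variables $U_t$, and reveal to the stabilizer the extra scalars

$$\lambda_t=U_t/\ell_t\qquad(\lambda_t=0\text{ if }B=1).$$

Let $\mathcal G$ be generated by the seed and $(z_t,\rho_t,\lambda_t)_{t<k}$. Every stabilizer in Theorem 1 is $\mathcal G$-measurable. Write $\mathbb E_t$ for expectation given $\mu^\star$, the seed and all steps before $t$.

**Lemma 4.** *Given $\mathcal G$, the law of $\mu^\star$ is $\mathcal N(m,\mathbf P^{-1})$, where*

$$\mathbf P=\boldsymbol\Gamma^{-1}+\Big(\sum_t\lambda_t\Big)\mathbf I+\sigma^{-2}\sum_tz_tz_t^\top$$

*and $m$ minimizes*

$$\|\mu\|_{\boldsymbol\Gamma^{-1}}^2+\sum_t\lambda_t\|\mu-\theta_t\|^2+\sigma^{-2}\sum_t\big(\rho_t-\langle z_t,\mu-\theta_t\rangle\big)^2.\tag{8}$$

*Proof.* For $B\ge2$, the conditional density of $\lambda_t$ is a constant multiple of $\ell_t^{(B-1)/2}\lambda^{(B-3)/2}\exp(-\lambda\ell_t/2)$. Its power of $\ell_t$ cancels the one in (7). Hence, for every $B\ge1$, the conditional density of $(z_t,\rho_t,\lambda_t)$ depends on $\mu^\star=\mu$ only through the factor

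$$\exp\Big(-\frac{\lambda_t\|\mu-\theta_t\|^2}2-\frac{(\rho_t-\langle z_t,\mu-\theta_t\rangle)^2}{2\sigma^2}\Big).$$

Each $\theta_t$ is a function of the seed and earlier observations. The likelihood is therefore proportional to the product of these factors, and Bayes' rule gives the result. ∎

**Lemma 5.** *We have $\|m-\mu^\star\|_{\mathbf H}^2=\Psi_{\mathbf H}(N^\star)+o_P(1)$.*

*Proof.* Since $\mathbf P^{-1}\preceq(K/d)\mathbf I$, the left side has conditional mean $\operatorname{Tr}\mathbf H\mathbf P^{-1}$ and conditional variance $O(1/d)$ given $\mathcal G$. It remains to evaluate this trace. Define

$$\zeta_t=(\mathbf I-v_tv_t^\top/\ell_t)^{-1/2}(z_t-\rho_tv_t/\ell_t).$$

By (6), $\zeta_t$ is standard Gaussian given $\mu^\star$ and the past. Thus the $\zeta_t$ are independent standard Gaussians. Moreover,

$$\|z_t-\zeta_t\|\le\rho_t/\sqrt{\ell_t}+|\langle\zeta_t,v_t/\|v_t\|\rangle|.\tag{9}$$

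The terms on the right have laws $\chi_B$ and $|\mathcal N(0,1)|$; the second is omitted if $v_t=0$.

Let $\mathbf Z$ and $\mathbf Z_0$ have rows $z_t$ and $\zeta_t$. By (9), $\|\mathbf Z-\mathbf Z_0\|_F=O_P(\sqrt d)$, and also $\|\mathbf Z_0\|_F=O_P(d)$. The trace norm of $\mathbf Z^\top\mathbf Z-\mathbf Z_0^\top\mathbf Z_0$ is at most

$$\|\mathbf Z-\mathbf Z_0\|_F\big(\|\mathbf Z\|_F+\|\mathbf Z_0\|_F\big)=O_P(d^{3/2}).$$

With $\Lambda=\sum_t\lambda_t$, the resolvent identity now gives $\operatorname{Tr}\mathbf H\mathbf P^{-1}=\operatorname{Tr}\mathbf{HG}(\Lambda)+O_P(d^{-1/2})$.

Since $\mathbb E\Lambda\le n/\sigma^2$, we have $\Lambda=O_P(d)$. Lemma 3 is uniform in its argument, so $\operatorname{Tr}\mathbf{HG}(\Lambda)=\Psi_{\mathbf H}(N_k(\Lambda))+o_P(1)$.

Finally, $\Lambda-\Lambda^\star$ is a sum of martingale differences with total variance at most $2n/\sigma^4$. By Lemma 1, replacing $\Lambda$ by $\Lambda^\star$ changes $\Psi_{\mathbf H}(N_k(\Lambda))$ by $O_P(d^{-1/2})$. ∎

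*Proof of Theorem 1.* Put $a=\mathbf H^{1/2}(\mu^\star-m)$ and $b=\mathbf H^{1/2}(\hat\mu-m)$. Let $\omega=b/\|b\|$, with $\omega=0$ if $b=0$. Then

$$\|\hat\mu-\mu^\star\|_{\mathbf H}^2=\|a-b\|^2\ge\|a\|^2-\langle a,\omega\rangle^2 .$$

The vector $\omega$ is $\mathcal G$-measurable, so Lemma 4 gives $\mathbb E\langle a,\omega\rangle^2\le K^2/d$. Lemma 5 completes the proof. ∎

### A.3 The Gauss–Newton Average

*Proof of Theorem 2.* By Lemma 5, it suffices to show that $\|\hat\mu^{\sf GNA}-m\|=o_P(1)$.

Let $\kappa_t=d/\|z_t\|^2$ and $s_t=\rho_t^2/B$. Then

$$\hat\ell_t=s_t/\kappa_t,\qquad Bg_t=-\rho_tz_t,\qquad Bg_tg_t^\top/\hat\ell_t=\kappa_tz_tz_t^\top .$$

The gradient of (8) vanishes at $m$. Subtracting it, we find that half the gradient at $m$ of the objective in (2) is $T_1+\sigma^{-2}T_2$, where

$$T_1=\sum_t\big(\psi(\hat\ell_t)-\lambda_t\big)(m-\theta_t),\qquad T_2=\sum_t(\kappa_t-1)\langle z_t,m-\theta_t\rangle z_t .$$

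Half the Hessian of that objective is at least $(d/K)\mathbf I$. It is therefore enough to prove that $T_1$ and $T_2$ are $o_P(d)$.

We record three estimates. First, $\|m-\mu^\star\|=O_P(1)$. Second,

$$\|\mathbf Z\|_{\rm op}\le\|\mathbf Z_0\|_{\rm op}+\|\mathbf Z-\mathbf Z_0\|_F=O_P(\sqrt d).$$

Third, (9), Gaussian concentration and a union bound give $\max_t|\|z_t\|-\sqrt d|=O_P(\sqrt B+\sqrt{\log d})$. Since $B=o(d)$, this implies $\max_t|\kappa_t-1|=o_P(1)$.

**The term $T_2$.** By (6), $\mathbb E_t\langle z_t,v_t\rangle^2\le B\ell_t$. The assumption on $\mathbb E\ell_t$ thus gives $\sum_t\langle z_t,v_t\rangle^2=O_P(d)$. Writing $m-\theta_t=(m-\mu^\star)+v_t$, we obtain

$$\|T_2\|\le\|\mathbf Z\|_{\rm op}\max_t|\kappa_t-1|\left(\|\mathbf Z\|_{\rm op}\|m-\mu^\star\|+\Big(\sum_t\langle z_t,v_t\rangle^2\Big)^{1/2}\right)=o_P(d).$$

**The term $T_1$.** This term vanishes when $B=1$, so let $B\ge2$. Put $V_t=(1,v_t)\in\mathbb R^{d+1}$. By the same decomposition of $m-\theta_t$, it suffices to prove

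$$\sum_t\big(\psi(\hat\ell_t)-\lambda_t\big)V_t=o_P(d).\tag{10}$$

Both $\|V_t\|$ and $\|V_t\|^2$ are at most $C\ell_t$.

The conditional density of $s_t$ is proportional to $s^{B/2-1}\exp(-Bs/2\ell_t)$. For $f(s)=s/(s+\delta)$, integration by parts gives

$$\mathbb E_t\big[2f'(s_t)+(B-2)f(s_t)/s_t\big]=(B/\ell_t)\,\mathbb E_tf(s_t).$$

Equivalently,

$$\mathbb E_t\psi(s_t)=\frac{B-1}{\ell_t}\Big(1-\mathbb E_t\frac\delta{s_t+\delta}\Big).\tag{11}$$

In particular, $\mathbb E\sum_t\psi(s_t)\|V_t\|\le Cn$. Since $|s\psi'(s)|\le2\psi(s)$, we have $\psi(\hat\ell_t)=(1+o_P(1))\psi(s_t)$ uniformly in $t$. We may therefore replace $\hat\ell_t$ by $s_t$ in (10).

Next, $\delta/(s+\delta)\le\frac12\sqrt{\delta/s}$, and $\mathbb E(\chi_B^2/B)^{-1/2}$ is bounded uniformly over $B\ge2$. Also, $\mathbb E_t\lambda_t=(B-1)/\ell_t$. By (11), the conditional means of the terms $(\psi(s_t)-\lambda_t)V_t$ have total norm $O(n\sqrt\delta)=o(d)$.

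Finally, $0\le\psi\le B/\delta$, so $\mathbb E_t\psi(s_t)^2\le B^2/(\delta\ell_t)$. We also have $\mathbb E_t\lambda_t^2\le B^2/\ell_t^2$. The centered terms are martingale differences, and the expected squared norm of their sum is at most

$$CkB^2/\delta=Cnd\,\delta=o(d^2).$$

This proves (10). ∎

### A.4 Designing the Optimizer and Stabilizer Together

*Proof of Theorem 3.* Define

$$\Lambda_t^\star=\sum_{s<t}\frac{B-1}{\ell_s},\qquad\bar\Lambda_t=\sum_{s<t}\frac{B-1}{\sigma^2+E_s},\qquad a_t=\mathbb E\Big(\frac1{\ell_t}-\frac1{\sigma^2+E_t}\Big)_+ .$$

The iterate $\theta_t$ is itself a stabilizer for the first $t$ steps. All reciprocals below are bounded by $\sigma^{-2}$, so Theorem 1 gives a sequence $\epsilon_d\to0$ such that

$$\mathbb E\Big(\frac1{\ell_t}-\frac1{\sigma^2+F_t(\Lambda_t^\star)}\Big)_+\le\epsilon_d\qquad\text{for all }t<k.$$

By Lemma 1, the map $\Lambda\mapsto1/(\sigma^2+F_t(\Lambda))$ is nondecreasing and $(C/d)$-Lipschitz. Hence

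$$a_t\le\epsilon_d+\frac{CB}d\sum_{s<t}a_s .$$

Gronwall's inequality gives $\max_ta_t\le\epsilon_d\exp(CK)$. Thus $(\Lambda_k^\star-\bar\Lambda_k)_+=o_P(d)$, and $e^\star\ge E_k-o_P(1)$. Theorem 1 now gives the lower bound.

For the stated optimizer, the projection ensures that $\max_t\mathbb E\ell_t=O(1)$, so Theorem 2 applies at every horizon. With probability tending to one, $\|\mu^\star\|^2\le2K$, and on this event the projection cannot increase the error. Theorems 1 and 2 therefore give $\ell_t=\sigma^2+F_t(\Lambda^\star_t)+o_P(1)$, with a rate that is uniform in $t$.

Repeating the argument with absolute values in place of positive parts gives $e^\star=E_k+o_P(1)$. Theorem 2 completes the proof. ∎

### A.5 Linear Stabilizers

*Proof of Proposition 1.* Let $\xi_t=\nu_t-\mu^\star$. Gaussian fourth moments give

$$\mathbb E_t\xi_t=0,\qquad\mathbb E_t\xi_t\xi_t^\top=(\ell_t\mathbf I+v_tv_t^\top)/B.$$

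The $\xi_t$ are thus uncorrelated with each other and with $\mu^\star$. It follows that

$$\mathbb E\|\hat\mu-\mu^\star\|^2=\Big\|\Big(\mathbf I-\sum_t\mathbf W_t\Big)\boldsymbol\Gamma^{1/2}\Big\|_F^2+\sum_t\frac{\mathbb E\ell_t}B\|\mathbf W_t\|_F^2+\frac1B\sum_t\mathbb E\|\mathbf W_tv_t\|^2.$$

The first two terms are the risk of the same weights in a Gaussian model with independent observations $\mathcal N(\mu^\star,(\mathbb E\ell_t/B)\mathbf I)$. Their minimum is the Bayes risk $\Psi(N_{\rm lin})$, attained by the stated weights. The last term is nonnegative, and for those weights it is at most $N_{\rm lin}K^2/d^2=O(1/d)$. ∎

*Proof of Corollary 1.* Let $c=1+(\bar\ell-\sigma^2)/(B\sigma^2)\ge1$. The hypothesis gives

$$N^\star\le(B-1)k/\bar\ell+k/\sigma^2+o_P(d)=cN_{\rm lin}+o_P(d).$$

Now use $\Psi(cN)\ge\Psi(N)/c$ and Theorem 1. ∎

### A.6 Isotropic SGD

*Proof of Theorem 4.* **Part 1.** Let $b_t=\mu^\star-m_t$, and track the vector

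$$X_t=\big(\|v_t\|^2,\ \langle v_t,b_t\rangle,\ \|b_t\|^2\big).$$

Initially, $X_0\to(R^2,R^2,R^2)$ in probability. We suppress the index $t$, write $X=(p,c,a)$, and evaluate $\gamma$, $\ell$ and $e=e_{\rm str}$ at $u=Bt/d$. The updates are

$$v\leftarrow v-\frac\gamma d\rho z,\qquad b\leftarrow b-\frac ed\left[\frac{\rho-\kappa\langle z,v-b\rangle}{\sigma^2+e}\,z+\frac{B-1}\ell(b-v)\right],$$

where $\kappa=d/\|z\|^2$.

While $X$ stays in a bounded set, the variables $\rho$, $\langle z,v\rangle$ and $\langle z,b\rangle$ have bounded conditional moments of every fixed order. Both $\kappa$ and $1/\kappa$ tend to $1$ in every fixed moment, because the component of $z$ orthogonal to $v$ is standard Gaussian. Hence the increments of $X$ have conditional second moment $O(d^{-2})$. When computing their means, we may replace $\kappa$ and $\|z\|^2/d$ by $1$ at a cost of $o(1/d)$.

Put $r=\rho-\langle z,v-b\rangle$. From (6),

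$$\mathbb E_t\rho^2=B(\sigma^2+p),\qquad\mathbb E_t\rho z=Bv,\qquad\mathbb E_tzz^\top=\mathbf I+\frac{B-1}{\sigma^2+p}vv^\top .$$

These identities give

$$\mathbb E_trz=b+(B-1)\frac{\sigma^2+c}{\sigma^2+p}v,\qquad\mathbb E_t\rho r=B(\sigma^2+c),\qquad\mathbb E_tr^2=\sigma^2+a+(B-1)\frac{(\sigma^2+c)^2}{\sigma^2+p}.$$

Let $S=\mathbb E_t[rz]/(\sigma^2+e)+(B-1)(b-v)/\ell$. Up to $o(1)$, the conditional mean increments multiplied by $d$ are

$$\begin{aligned}
p:&\quad-2\gamma Bp+\gamma^2B(\sigma^2+p),\\
c:&\quad-\gamma Bc-e\langle v,S\rangle+\gamma eB\,\frac{\sigma^2+c}{\sigma^2+e},\\
a:&\quad-2e\langle b,S\rangle+\frac{e^2\,\mathbb E_tr^2}{(\sigma^2+e)^2}.
\end{aligned}$$

These expressions are locally Lipschitz functions of $(u,X)$. At $X=(q(u),e,e)$, we have

$$S=Jb,\qquad\mathbb E_tr^2=(\sigma^2+e)^2J,\qquad\text{where }J=\frac1{\sigma^2+e}+\frac{B-1}\ell .$$

The three drifts then equal $Bq'$, $-e^2J$ and $-e^2J$. By (4), $-e^2J=Be_{\rm str}'$. Each step advances $u$ by $B/d$, so $(q,e_{\rm str},e_{\rm str})$ solves the limiting differential equation.

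Stop the process when it first moves more than distance $1$ from this solution. Over $O(d)$ steps, Doob's inequality bounds the martingale part by $O_P(d^{-1/2})$. Gronwall's inequality shows that the stopped process stays within $o_P(1)$ of the solution. Stopping therefore has vanishing probability, and

$$\max_{t\le k}\big\|X_t-(q,e_{\rm str},e_{\rm str})(Bt/d)\big\|=o_P(1).$$

This proves the claim about $m_k$, and it shows that $\Lambda^\star/d\to\frac{B-1}BI(\alpha)$ in probability. Here $\Psi(N)=1/(R^{-2}+N/d)$, so Lemma 1 gives $e^\star\to e_{\rm opt}(\alpha)$.

Finally, $q_t=\mathbb E\|v_t\|^2$ satisfies the linear recursion

$$q_{t+1}=(1-\eta_t)^2q_t+\eta_t^2\big(d(\sigma^2+q_t)+q_t\big)/B .$$

Thus $q_t-q(Bt/d)\to0$ uniformly in $t$. This verifies the hypothesis of Theorem 2, and Proposition 1 gives the claim about linear stabilizers.

**Part 2.** By (3),

$$(1/q)'=\frac1\ell-\frac\ell{q^2}\Big(\gamma-\frac q\ell\Big)^2\le\frac1\ell=(1/e_{\rm lin})',$$

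so $e_{\rm lin}\le q$. A constant $\gamma$ cannot equal $q/\ell$ on an interval: $q$ would be constant there, while (3) would give $q'=-q^2/\ell<0$. For constant $\gamma$, it follows that $e_{\rm lin}<q$ at all positive times.

Let $\phi(x)=x/(\sigma^2x+1)$, which is increasing and $1$-Lipschitz on $[0,\infty)$. The function $y=1/e_{\rm str}-1/e_{\rm lin}$ starts at zero and satisfies

$$By'=\phi(1/e_{\rm str})-\phi(1/q)\ge\phi(1/e_{\rm str})-\phi(1/e_{\rm lin})\ge\min(y,0).$$

Hence $y\ge0$, and $y'>0$ wherever $e_{\rm lin}<q$.

Since $e_{\rm str}$ is strictly decreasing, its integral in (4) is less than $\alpha/(\sigma^2+e_{\rm str}(\alpha))$. The increasing function $h$ of Lemma 1, formed for the equation defining $e_{\rm opt}$, is therefore positive at $e_{\rm str}(\alpha)$. Thus $e_{\rm opt}<e_{\rm str}$.

**Part 3.** We have $(1/e_{\rm lin})'=1/\ell\le1/q\le1/e_{\rm lin}$, which gives the first bound. The second follows from

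$$\frac1{e_{\rm opt}}\ge\frac{\alpha}{B(\sigma^2+e_{\rm opt})}.\tag{12}$$

∎

*Proof of Corollary 2.* Let $D=\int_0^\alpha q/\ell\,du$ and $L=\log(1+R^2/\sigma^2)$. By (4),

$$\frac{\sigma^2}{e_{\rm opt}}=\alpha-\frac{B-1}BD+\frac{\sigma^2}{R^2}-\frac{\alpha\,e_{\rm opt}}{B(\sigma^2+e_{\rm opt})}.$$

By (12), the last fraction lies in $[0,1]$. It remains to minimize $D$.

For constant $\gamma$, equation (3) reads $(\log\ell)'=\gamma^2-2\gamma q/\ell$. Integrating gives

$$D=\frac{\gamma\alpha}2+\frac{L-\log(1+q(\alpha)/\sigma^2)}{2\gamma}.$$

The choice $\gamma=\sqrt{L/\alpha}$ yields $D\le\sqrt{\alpha L}$.

Conversely, consider any constant $\gamma$ with $D\le\sqrt{\alpha L}$. The solution of (3) is monotone. If it were nondecreasing, then $D\ge\alpha R^2/(\sigma^2+R^2)$, which is impossible for large $\alpha$. It is therefore decreasing, and $q(\alpha)/\ell(\alpha)\le D/\alpha\le\sqrt{L/\alpha}$. The AM–GM inequality now gives $D\ge\sqrt{\alpha(L-o(1))}$, uniformly over such $\gamma$. This proves the first claim.

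For the decaying schedule, $(1/q)'=1/(\sigma^2+q)$. Integrating gives

$$\sigma^2/q+\log(R^2/q)=\alpha+\sigma^2/R^2,$$

and hence $\sigma^2/q=\alpha-\log\alpha+O(1)$. ∎
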